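# RADIANT FUNCTIONS AND THEIR MIN-TYPE MINORANTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Rubinov and Shveidel that a lower semicontinuous radiant function on $\mathbb{R}^n$ is a supremum of minima of $n+1$ affine functions, each nonpositive at the origin. The minorants are given by a formula, and no separation argument is used. The same formula shows at which points the supremum is attained.

**Key words:** *radiant function, star-shaped function, min-type function, abstract convexity, calmness*

**Mathematics Subject Classification:** *26B25, 52A01, 52A30*

## 1 Introduction

This paper is concerned with the representation of radiant functions as upper envelopes of min-type functions.

A function $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is radiant if $f(0)$ is finite and
$$f(\lambda x)\le\lambda f(x),\qquad x\in\operatorname{dom}f,\quad \lambda\in[0,1].\tag{1.1}$$
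Geometrically, its epigraph is star-shaped with respect to the origin. Simple examples are the min-type functions
$$h(x)=\min_{1\le i\le p}\{\langle a_i,x\rangle-c_i\},\qquad a_i\in\mathbb{R}^n,\quad c_i\ge0,\quad p\le n+1.\tag{1.2}$$
The main theorem of Rubinov and Shveidel [5, Theorem 4.1] says that every lower semicontinuous radiant function is a supremum of functions (1.2).

The only earlier proof known to us is the one in [5], which works with the epigraph in $\mathbb{R}^{n+1}$. It attaches a sequence of narrowing cones to a point below the graph and shows that one of them misses the epigraph. This takes two arguments by contradiction, each with a bounded and an unbounded case. A simplicial cone containing prescribed directions is then inscribed in that cone, by means of [5, Lemma 4.3] and [4, Proposition 5.32], and its facets are converted into affine functions.

The first part of the present paper (Sections 2 and 3) gives a proof that needs none of these steps. For $\mu<f(x_0)$ we start from the elementary estimate $f(x)\ge\mu-K\|x-x_0\|$. If $x_0\neq0$, we choose coordinates in which $x_0=(1,0,\dots,0)$ and apply this estimate at the point $x/\max\{1,x_1\}$. By (1.1) the result is
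$$f(x)\ge\mu x_1+C\min\{x_1-1,\ -x_2,\ \dots,\ -x_n,\ x_2+\dots+x_n\}\tag{1.3}$$
with a constant $C\geq 0$. The right-hand side is the required minorant. The case $x_0=0$ is immediate. The only fact from analysis that we use is that a lower semicontinuous function is bounded below on a compact set.

Several ingredients are known. Minorants of the form $\mu-K\|x-x_0\|$ belong to the classical Lipschitz approximation of semicontinuous functions; see Gorokhovik [2, Theorems 3.2 and 3.8] for their place in abstract convexity. Minima of $n+1$ linear functions were used for positively homogeneous functions by Rubinov [4]. Dilating a neighbourhood away from the origin is a standard device in the superlinear separation of a point from a radiant set. For this subject see Zaffaroni [7] and García-Castaño and Melguizo-Padial [1]. The explicit separators in [1] split a vector into an axial and a transverse part, as (1.3) does. What (1.3) adds is that a single inequality gives the minorant, the number $n+1$ and the signs $c_i\ge0$. We use no result of these works in the proofs.

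The second part (Sections 4 and 5) is not needed for the main theorem. There we describe the points at which a lower semicontinuous radiant function is touched from below by a function (1.2). This recovers [5, Theorem 5.2] and gives a corrected form of [5, Theorem 5.1]. We then pass to star-shaped functions.

Throughout, $n\ge1$ and the notation is as follows:

$\mathbb{R}_{+\infty}=\mathbb{R}\cup\{+\infty\}$, $\ \operatorname{dom}f=\{x:f(x)<+\infty\}$, $\ \operatorname{epi}f=\{(x,\nu)\in\mathbb{R}^n\times\mathbb{R}:\nu\ge f(x)\}$;

$\langle\cdot,\cdot\rangle$ is the usual inner product, and $\|x\|=\max_i|x_i|$ is the *maximum* norm;

$\mathcal{R}$ is the set of lower semicontinuous radiant functions $f:\mathbb{R}^n\to\mathbb{R}_{+\infty}$;

$\mathcal{H}_{n+1}$ is the set of functions (1.2), and $\mathcal{L}_{n+1}$ consists of those with all $c_i=0$.

## 2 A Lower Estimate for Radiant Functions

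Let $f$ be radiant. Taking $\lambda=0$ and $\lambda=1/s$ in (1.1), we get $f(0)\le0$ and
$$f(x)\ge s f(x/s),\qquad x\in\mathbb{R}^n,\quad s\ge1.\tag{2.1}$$

**Proposition 2.1** *Let $f\in\mathcal{R}$, $x_0\in\mathbb{R}^n$ and $\mu\in\mathbb{R}$. If for some $K\ge0$ the inequality*
$$f(x)\ge\mu-K\|x-x_0\|\tag{2.2}$$
*holds in a neighbourhood of $x_0$, then with a possibly larger $K$ it holds on $\mathbb{R}^n$.*

*Proof.* By lower semicontinuity there is $M\ge0$ such that $f\ge-M$ on the closed unit ball. Then (2.1) with $s=1+\|x\|$ gives $f(x)\ge-M(1+\|x\|)$ for all $x$. Hence
$$f(x)\ge\mu-N-M\|x-x_0\|,\qquad\text{where } N=|\mu|+M(1+\|x_0\|).$$
Let (2.2) hold for $\|x-x_0\|\le\delta$, where $\delta>0$. For all other $x$ we have $N\le(N/\delta)\|x-x_0\|$. So it suffices to replace $K$ by $\max\{K,\,M+N/\delta\}$. □

## 3 Abstract Convexity of Radiant Functions

Given a set $H$ of real-valued functions on $\mathbb{R}^n$, we say that $f:\mathbb{R}^n\to\mathbb{R}_{+\infty}$ is $H$-convex if it is the pointwise supremum of a nonempty subset of $H$.

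For $u\in\mathbb{R}^m$, $m\le n$, put
$$\sigma(u)=\max\{u_1,\ \dots,\ u_m,\ -(u_1+\dots+u_m)\}.$$
The $m+1$ numbers in braces have sum zero and none exceeds $\sigma(u)$. So $\sigma(u)\ge0$ and each of them is at least $-m\sigma(u)$. Therefore
$$\|u\|\le n\sigma(u).\tag{3.1}$$
For $m=0$ we read $\sigma(u)=\|u\|=0$.

**Proposition 3.1** *Let $f$ be radiant and let (2.2) hold on $\mathbb{R}^n$ for some $x_0\in\mathbb{R}^n$, $\mu\in\mathbb{R}$ and $K\ge0$. Then there is $h\in\mathcal{H}_{n+1}$ such that $h\le f$ and each affine function defining $h$ takes the value $\mu$ at $x_0$.*

*Proof.* 1) Let $x_0=0$. Take $h(x)=\mu-nK\sigma(x)$. Then $h\le f$ by (2.2) and (3.1). All the constants $c_i$ are equal to $-\mu$, and $\mu\le f(0)\le0$.

2) Let $x_0\ne0$. An invertible linear change of variables preserves (1.1) and the form (1.2), and it changes only the constant $K$ in (2.2). So we may assume that $x_0=(1,0)\in\mathbb{R}\times\mathbb{R}^{n-1}$. For $x=(t,y)\in\mathbb{R}\times\mathbb{R}^{n-1}$ put
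$$s=\max\{1,t\},\qquad q(x)=\max\{1-t,\ \sigma(y)\}.$$
Then $0\le s-t\le q(x)$, and $\|y\|\le nq(x)$ by (3.1). Let $C=|\mu|+nK$. Using (2.1), and then (2.2) at the point $x/s$, we obtain
$$
\begin{aligned}
f(x)\ \ge\ sf(x/s)\ &\ge\ s\mu-K\|x-sx_0\|\\
&=\ \mu t+\mu(s-t)-K\max\{s-t,\|y\|\}\ \ge\ \mu t-Cq(x).
\end{aligned}
$$
The last expression is
$$h(x)=\mu t+C\min\{t-1,\ -y_1,\ \dots,\ -y_{n-1},\ y_1+\dots+y_{n-1}\}.$$
This is a minimum of $n+1$ affine functions, each equal to $\mu$ at $x_0$, with $c_1=C\ge0$ and $c_2=\dots=c_{n+1}=0$. □

**Theorem 3.1** (Rubinov and Shveidel [5]) *A function $f:\mathbb{R}^n\to\mathbb{R}_{+\infty}$ belongs to $\mathcal{R}$ if and only if it is $\mathcal{H}_{n+1}$-convex.*

*Proof.* Let $f\in\mathcal{R}$, let $x_0\in\mathbb{R}^n$, and take a real number $\mu<f(x_0)$; the value $f(x_0)=+\infty$ is allowed. By lower semicontinuity, (2.2) holds near $x_0$ with $K=0$. Propositions 2.1 and 3.1 give $h\in\mathcal{H}_{n+1}$ with $h\le f$ and $h(x_0)=\mu$. Since $x_0$ and $\mu$ are arbitrary, $f$ is $\mathcal{H}_{n+1}$-convex.

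Conversely, each $h\in\mathcal{H}_{n+1}$ is continuous and satisfies (1.1) and $h(0)\le0$. So the supremum of a nonempty set of such functions belongs to $\mathcal{R}$. □

**Remark 3.1** The number $n+1$ cannot be reduced. If $p\le n$ in (1.2), choose $u\ne0$ orthogonal to $a_1,\dots,a_{p-1}$, with its sign such that $\langle a_p,u\rangle\ge0$. Then $h$ is bounded below on the ray $\{tu:t\ge0\}$. So $h$ is not a minorant of the function $-\|x\|$, which belongs to $\mathcal{R}$.

The positively homogeneous case ([4], [5, Corollary 4.3]) follows at once.

**Corollary 3.1** *Let $f:\mathbb{R}^n\to\mathbb{R}_{+\infty}$ be lower semicontinuous and positively homogeneous of degree one, with $f(0)=0$. Then $f$ is $\mathcal{L}_{n+1}$-convex.*

*Proof.* We have $f\in\mathcal{R}$. If $h\le f$ has the form (1.2), then the function
$$l(x)=\min_i\langle a_i,x\rangle=\lim_{t\to+\infty}h(tx)/t$$
satisfies $h\le l\le f$. Now apply Theorem 3.1. □

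## 4 Subdifferentiability of Radiant Functions

We now ask when the supremum in Theorem 3.1 is attained. For $x_0\in\operatorname{dom}f$, let $\Gamma_f(x_0)$ be the Bouligand cone to $\operatorname{epi}f$ at $(x_0,f(x_0))$. Thus $w\in\Gamma_f(x_0)$ means that $(x_0,f(x_0))+\alpha_kw_k\in\operatorname{epi}f$ for some sequences $\alpha_k\to0+$ and $w_k\to w$.

Condition 2) below is a global form of calmness from below. The link between calmness and condition 1) is standard (see [3, Chapter 8]), and we include the argument for completeness. Min-type subgradients of calm functions are also studied in [4, 6].

**Theorem 4.1** *Let $f\in\mathcal{R}$ and $x_0\in\operatorname{dom}f$. The following conditions are equivalent:*

1) *$(0,-1)\notin\Gamma_f(x_0)$;*

2) *there is $K\ge0$ such that $f(x)\ge f(x_0)-K\|x-x_0\|$ for all $x$;*

3) *there is $h\in\mathcal{H}_{n+1}$ such that $h\le f$ and $h(x_0)=f(x_0)$;*

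4) *there is $l\in\mathcal{L}_{n+1}$ such that $f(x)\ge f(x_0)+l(x-x_0)$ for all $x$.*

*Proof.* If 2) holds, Proposition 3.1 with $\mu=f(x_0)$ gives a minorant $h\in\mathcal{H}_{n+1}$ of the form $h(x)=f(x_0)+\min_i\langle a_i,x-x_0\rangle$. This proves 3) and 4). Each of 3) and 4) implies 2), because min-type functions are Lipschitz.

If 2) holds, then every $(u,\nu)\in\Gamma_f(x_0)$ satisfies $\nu\ge-K\|u\|$, which gives 1).

Suppose that 2) fails. By Proposition 2.1 its inequality fails, for every $K$, in every neighbourhood of $x_0$. So there are points $z_k\to x_0$ with
$$\alpha_k:=f(x_0)-f(z_k)>k\|z_k-x_0\|.$$
Then $\alpha_k>0$, and $\alpha_k\to0$ by lower semicontinuity. The vectors $w_k=((z_k-x_0)/\alpha_k,\,-1)$ tend to $(0,-1)$, and
$$(x_0,f(x_0))+\alpha_kw_k=(z_k,f(z_k))\in\operatorname{epi}f.$$
So 1) fails. □

In [5] the subdifferential $\partial_{\mathcal{L}_{n+1}}f(x_0)$ consists of those $l\in\mathcal{L}_{n+1}$ for which
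$$f(x)\ge f(x_0)+l(x)-l(x_0),\qquad x\in\mathbb{R}^n.\tag{4.1}$$
For $x_0=0$ this is the inequality in 4), so we recover [5, Theorem 5.2].

**Corollary 4.1** *For $f\in\mathcal{R}$, the set $\partial_{\mathcal{L}_{n+1}}f(0)$ is nonempty if and only if $(0,-1)\notin\Gamma_f(0)$.*

For $x_0\ne0$ the two inequalities differ. It is stated in [5, Theorem 5.1] that, for $f\in\mathcal R$ and $x_0\neq 0$, some $l\in\mathcal{L}_{n+1}$ satisfies (4.1) whenever $\Gamma_f(x_0)$ contains neither $(0,-1)$ nor $(x_0,f(x_0))$. The next example shows that this statement needs a correction.

**Example 4.1** Let $n=1$, $x_0=1$ and $f(x)=\min\{x-1,\,2x-2\}$. Then $f\in\mathcal{H}_2\subset\mathcal{R}$ and $f(1)=0$. The cone
$$\Gamma_f(1)=\{(u,\nu):\nu\ge\min\{u,2u\}\}$$
contains neither $(0,-1)$ nor $(1,0)$. Every $l\in\mathcal{L}_2$ has $l(0)=0$ and $l(2)=2l(1)$. So (4.1) gives $l(1)\ge2$ at $x=0$ and $l(1)\le1$ at $x=2$. Hence $\partial_{\mathcal{L}_2}f(1)=\emptyset$.

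By Theorem 4.1, the statement becomes true when its conclusion is replaced by 3) or 4). The assumption $(x_0,f(x_0))\notin\Gamma_f(x_0)$ can then be dropped.

## 5 Star-shaped Functions

The kernel $\operatorname{kern}U$ of a set $U$ consists of the points $\bar u\in U$ such that $U$ contains the segment from $\bar u$ to each point of $U$. A function is star-shaped if the kernel of its epigraph is nonempty. As in [5, Theorem 6.2], a translation extends Theorem 3.1 to such functions.

**Theorem 5.1** *Let $f:\mathbb{R}^n\to\mathbb{R}_{+\infty}$ be lower semicontinuous and let $(x_0,\gamma)\in\operatorname{kern}\operatorname{epi}f$. Then $f$ is a supremum of functions of the form*
$$h(x)=\gamma+\min_{1\le i\le p}\{\langle a_i,x-x_0\rangle-c_i\},\qquad a_i\in\mathbb{R}^n,\quad c_i\ge0,\quad p\le n+1.$$

*Proof.* The function $g(x)=f(x+x_0)-\gamma$ is lower semicontinuous, and the kernel of $\operatorname{epi}g=\operatorname{epi}f-(x_0,\gamma)$ contains the origin. So $g\in\mathcal{R}$. Apply Theorem 3.1 to $g$ and use $f(x)=\gamma+g(x-x_0)$. □
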